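\documentclass[reqno, 12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\centerline{{\bf A short proof of the Borel dependence of optimal plans on a parameter}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
Bogachev and Malofeev proved that if the marginals and a lower semicontinuous
cost function depend in a Borel way on a parameter from a Souslin space, then
the transportation cost is Borel in the parameter and optimal plans admit a
Borel selection. We give a short self-contained proof. It uses no duality, no
approximation of costs or marginals, and no selection or uniformization theorem.
The marginals may be given on arbitrary completely regular Souslin spaces, and
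the cost may be infinite. The companion theorem on continuous costs and abstract
parameter spaces follows by a change of the parameter.

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on spaces $X$ and $Y$, and let
$h\ge 0$ be a Borel function on $X\times Y$. In the Kantorovich problem one
minimizes the integral of $h$ over the set $\Pi(\mu,\nu)$ of probability measures
on $X\times Y$ with marginals $\mu$ and~$\nu$. The value
$$
K_h(\mu,\nu)=\inf_{\sigma\in\Pi(\mu,\nu)}\int h\, d\sigma
$$
is the transportation cost, and the minimizers are the optimal plans.
If the data $\mu_t,\nu_t,h_t$ vary measurably with a parameter~$t$, one would like
the cost and a suitably chosen optimal plan to be measurable in $t$ as well.

For a fixed continuous cost function on Polish spaces this can be found in
Villani \cite[Corollary~5.22]{V}. For a fixed lower semicontinuous cost, Zaev
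\cite[Section~4]{Zaev} obtained a selection from the compactness of sublevel sets
and a theorem of Rieder. Toneian \cite[Remark~3.7]{Ton} obtained one from the
Arsenin--Kunugui theorem on Borel sets with $\sigma$-compact sections.
Continuous costs depending on the parameter were considered by Zhang~\cite{Zhang}.
The general theorem, with varying lower semicontinuous costs and a Souslin space
of parameters, is due to Bogachev and Malofeev \cite[Theorem~4.2]{BM}.
Their proof deals with Polish or Luzin spaces $X$ and~$Y$, and they ask about
Souslin spaces in \cite[Remark~5.12(ii)]{BM}. Nonlinear and constrained problems
with a parameter were later studied in \cite{BDM} and~\cite{BM22}; see also the
survey~\cite{B22}. We have not had access to the full texts of these three
papers, so we claim no priority for the extension to Souslin spaces.

The hard part of \cite[Theorem~4.2]{BM} is the Borel measurability of the
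transportation cost. It is reached there by truncating $h_t$, restricting the
marginals to measurably chosen compact sets, and approximating the truncated
costs by Lipschitz functions. The passages to the limit use the Kantorovich
duality. The Arsenin--Kunugui theorem is applied both to construct the
approximations and to select the plans.

All these steps can be omitted. We place the plans in one compact space~$Q$.
The set $\{t\colon K_{h_t}(\mu_t,\nu_t)\le c\}$ is then the projection of a Borel
subset of $T\times Q$ with closed sections, and a direct argument
(Lemma~\ref{l-proj}) shows that such projections are Borel. An optimal plan is
given by a formula: parametrize $Q$ by the Cantor set and take the least point
that corresponds to an optimal plan. For Polish $T,X,Y$ one could instead quote
the Arsenin--Kunugui theorem or the theorem of Brown and Purves \cite{BP} on
measurable extrema. That would only move the difficulty into a deeper result,
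and we use neither.

The tools have classical sources. The statement of Lemma~\ref{l-proj} is due to
Novikov. It is usually obtained in three stages: Novikov's separation theorem,
the Kunugui--Novikov theorem on sets with open sections, and compactness (see
\cite[Section~28]{Kech}). We merge them by applying the shrinking procedure from
Mokobodzki's proof of the separation theorem (see \cite[Theorem~28.5]{Kech})
directly to the given set. Selecting a least point and enlarging a topology by a
countable network are standard devices. Once the cost is known to be Borel, we
pass to the set of optimal pairs as in \cite[Lemma~5.9]{BM}.

Section~2 lists the textbook facts that we need. The theorems are stated in
Section~3 and proved in Section~4. The results of \cite{BM} on conditional
measures, disintegrations and the Skorohod parametrization are a separate matter
and are not considered here.

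\section{Notation and terminology}

A Souslin space is a Hausdorff space that is a continuous image of a complete
separable metric space; the empty space is allowed. We write $\mathcal{B}(Z)$ for
the Borel $\sigma$-algebra of $Z$, and $\mathcal{P}(Z)$ for the space of Borel
probability measures on $Z$ with the weak topology. For $E\subset T\times Q$ we put
$$
E_t=\{q\colon (t,q)\in E\},\qquad \pi(E)=\{t\colon E_t\ne\emptyset\}.
$$
The following facts are taken from \cite[Chapters~6--8]{B07} and
\cite[Theorem~4.18]{Kech}.

\vskip .05in
(A) Borel subsets, countable products and continuous Hausdorff images of Souslin
spaces are Souslin. Every Borel probability measure on a Souslin space is
concentrated on a countable union of compact sets.

(B) If $Z$ is a completely regular Souslin space, then so is $\mathcal{P}(Z)$, and
$\mathcal{B}(\mathcal{P}(Z))$ is generated by the functions
$\sigma\mapsto\sigma(B)$, $B\in\mathcal{B}(Z)$. If $Z$ is compact and metrizable,
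then so is~$\mathcal{P}(Z)$.

(C) Let $Z$ be a subspace of a separable metric space~$Z'$. Sending $\sigma$ to
the measure $B\mapsto\sigma(B\cap Z)$ embeds $\mathcal{P}(Z)$ homeomorphically
into~$\mathcal{P}(Z')$. If $g\colon Z\to[0,+\infty]$ is lower semicontinuous, then
so is the function $\sigma\mapsto\int g\,d\sigma$ on~$\mathcal{P}(Z)$.
(Both assertions follow from the portmanteau theorem.)

(D) Every nonempty compact metrizable space is a continuous image of the Cantor
set $C\subset[0,1]$.

\section{Kantorovich problems with a parameter}

From now on $X$ and $Y$ are completely regular Souslin spaces and
$(T,\mathcal{T})$ is a measurable space. We are given $\mathcal{T}$-measurable
mappings $t\mapsto\mu_t\in\mathcal{P}(X)$ and $t\mapsto\nu_t\in\mathcal{P}(Y)$,
and a $\mathcal{T}\otimes\mathcal{B}(X)\otimes\mathcal{B}(Y)$-measurable function
$$
h\colon T\times X\times Y\to[0,+\infty].
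$$
Put $h_t=h(t,\cdot,\cdot)$ and
$$
J(t,\sigma)=\int h_t\,d\sigma,\qquad K(t)=K_{h_t}(\mu_t,\nu_t),
$$
$$
M_t=\{\sigma\in\Pi(\mu_t,\nu_t)\colon J(t,\sigma)=K(t)\}.
$$

\begin{theorem}\label{t1}
Let $T$ be a Souslin space, $\mathcal{T}=\mathcal{B}(T)$, and let every $h_t$ be
lower semicontinuous. Then $K$ is a Borel function, and there is a Borel mapping
$t\mapsto\sigma_t$ from $T$ to $\mathcal{P}(X\times Y)$ with $\sigma_t\in M_t$ for
all~$t$. Moreover, there is a sequence of such mappings whose values at each $t$
are dense in~$M_t$.
\end{theorem}

This contains Theorem~4.2, Corollary~4.3 and Theorem~4.5 of~\cite{BM}.
The next statement contains \cite[Theorem~4.1]{BM}.

\begin{theorem}\label{t2}
Let $(T,\mathcal{T})$ be arbitrary and let every $h_t$ be continuous. Then the
conclusions of Theorem~{\rm\ref{t1}} hold with $\mathcal{T}$-measurability in
place of Borel measurability.
\end{theorem}

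\section{Auxiliary results and proofs}

In the first two lemmas $T$ is a Souslin space and $Q$ is a nonempty compact
metrizable space.

\begin{lemma}\label{l-proj}
If $E\subset T\times Q$ is Borel and all sections $E_t$ are closed, then $\pi(E)$
is Borel.
\end{lemma}
\begin{proof}
Take a base $U_1,U_2,\ldots$ of the topology of $Q$ and put
$$
A_0=(T\times Q)\setminus E,\qquad A_n=\pi\bigl(E\cap(T\times U_n)\bigr),\quad n\ge1.
$$
Call a sequence of sets $S_0\subset T\times Q$, $S_1,S_2,\ldots\subset T$
{\it good} if there are Borel sets $B_n\subset T$, $n\ge 1$, with
\begin{equation}\label{good}
S_n\subset B_n \ \ (n\ge 1),\qquad
S_0\subset\bigcup_{n\ge1}(T\setminus B_n)\times U_n .
\end{equation}
Otherwise call it {\it bad}.

It suffices to show that $(A_n)$ is good. Indeed, take the corresponding
sets~$B_n$. If $t\notin B_n$, then $E_t\cap U_n=\emptyset$. If $E_t=\emptyset$,
then the sets $U_n$ with $t\notin B_n$ cover~$Q$, and so do finitely many of them.
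Hence
$$
T\setminus\pi(E)=\bigcup_I\bigcap_{n\in I}(T\setminus B_n),
$$
where $I$ runs over the finite sets with $\bigcup_{n\in I}U_n=Q$. The right-hand
side is Borel.

We need one observation: {\it if a term $S_k$ of a bad sequence is a countable
union of sets~$S_k^j$, then for some $j$ the sequence stays bad after $S_k$ is
replaced by~$S_k^j$.} Suppose instead that for each $j$ the new sequence is good,
with Borel sets~$B_n^j$. Put $B_n=\bigcap_j B_n^j$ for $n\ne k$ and, if $k\ge1$,
put $B_k=\bigcup_j B_k^j$. For $k=0$ these sets clearly satisfy~(\ref{good}).
Let $k\ge1$ and $(t,q)\in S_0$. For every $j$ there is $n_j$ with $q\in U_{n_j}$
and $t\notin B^j_{n_j}$. If $n_j\ne k$ for some~$j$, then $t\notin B_{n_j}$.
If $n_j=k$ for all~$j$, then $t\notin B_k$. So (\ref{good}) holds again, which is
a contradiction.

Assume now that $(A_n)$ is bad. By (A) we have $A_n=f_n(\Omega_n)$, where
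$\Omega_n$ is a complete separable metric space and $f_n$ is continuous.
We shrink the spaces $\Omega_n$ one at a time, returning to each nonempty one
infinitely often. At step $m$ the current closed subset of the space in question
is written as a countable union of nonempty closed sets of diameter at most~$1/m$.
By the observation we can keep one of them so that the sequence of images
$(S_n^m)_{n\ge0}$ of the current closed sets is bad. By completeness, for each $n$
with $A_n\ne\emptyset$ these closed sets shrink to a point. Its image $a_n$ lies
in~$A_n$, and every neighborhood of $a_n$ contains $S_n^m$ for all large~$m$.

A sequence with $S_0=\emptyset$ is good, so $A_0\neq\emptyset$. Write $a_0=(t,q)$.
Since $q$ is outside the closed set~$E_t$, there is $n\ge 1$ with $q\in U_n$ and
$t\notin A_n$. If $A_n\ne\emptyset$, take disjoint open sets $V\ni t$ and
$W\ni a_n$. If $A_n=\emptyset$, take $V=T$ and $W=\emptyset$. For large $m$ we have
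$$
S_0^m\subset V\times U_n,\qquad S_n^m\subset W.
$$
The sets $B_n=W$ and $B_i=T$, $i\ne n$, show that $(S_i^m)_{i\ge 0}$ is good,
contrary to the construction.
\end{proof}

\begin{lemma}\label{l-sel}
If $E\subset T\times Q$ is Borel and all sections $E_t$ are closed and nonempty,
then there are countably many Borel mappings $T\to Q$ whose values at each $t$
form a dense subset of~$E_t$.
\end{lemma}
\begin{proof}
Let $p\colon C\to Q$ be a continuous surjection. For $0\le r\le a\le1$ the set
$$
T_{r,a}=\{t\colon E_t\cap p(C\cap[r,a])\ne\emptyset\}
$$
is Borel by Lemma~\ref{l-proj} applied to $E\cap\bigl(T\times p(C\cap[r,a])\bigr)$.
On $T_{r,1}$ define
$$
s_r(t)=\min\bigl(p^{-1}(E_t)\cap[r,1]\bigr).
$$
This function is Borel, since $\{s_r\le a\}=T_{r,a}$. The function $s_0$ is
defined on all of~$T$, and we put $s_r=s_0$ outside~$T_{r,1}$.
If $s\in p^{-1}(E_t)$ and $r\le s$, then $r\le s_r(t)\le s$. Hence the mappings
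$p\circ s_r$ with rational $r\in[0,1]$ have the required property.
\end{proof}

The last lemma is needed only when $X$ or $Y$ is not metrizable.

\begin{lemma}\label{l-top}
Every completely regular Souslin space $Z$ has a stronger metrizable Souslin
topology with the same Borel sets.
\end{lemma}
\begin{proof}
Let $f$ map a complete separable metric space with a base $\{V_j\}$ continuously
onto~$Z$, and let $N_j$ be the closure of~$f(V_j)$. By regularity, every open set
in $Z$ is a union of some of the sets~$N_j$. Hence the Borel mapping
$e=(I_{N_j})_{j\ge1}\colon Z\to\{0,1\}^\infty$ is injective, and $e^{-1}$ is
continuous on~$e(Z)$. The space $e(Z)$ is Souslin by~(A), being the projection of
the Borel graph of~$e$. Transfer its topology to~$Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We may assume that $X$ and $Y$ are metrizable. Indeed, the topologies from
Lemma~\ref{l-top} preserve the Borel sets of $X$ and~$Y$. They also preserve those
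of $X\times Y$, since the new Borel $\sigma$-algebra equals
$\mathcal{B}(X)\otimes\mathcal{B}(Y)$ and contains the old one. By (B) they
preserve the Borel sets of the spaces of measures. Thus $K$ and $M_t$ are
unchanged, $h_t$ remains lower semicontinuous, and density in the new weak
topology implies density in the old one.

Embed $X$ and $Y$ into the cube $H=[0,1]^\infty$ and put
$Q=\mathcal{P}(H\times H)$. This space is compact and metrizable. By (C) we regard
$\mathcal{P}(X\times Y)$ as a subspace of~$Q$, and $\mu_t$, $\nu_t$ as measures
on~$H$. Let
$$
G=\{(t,\sigma)\in T\times Q\colon \hbox{the marginals of $\sigma$ are $\mu_t$ and $\nu_t$}\}.
$$
This is the set where two Borel mappings into $\mathcal{P}(H)\times\mathcal{P}(H)$
agree, so it is Borel. Its sections are closed and contain $\mu_t\otimes\nu_t$.
By (A) the measures $\mu_t$ and $\nu_t$ are concentrated on $\sigma$-compact sets
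$X_0\subset X$ and $Y_0\subset Y$. Then every $\sigma\in G_t$ is concentrated on
$X_0\times Y_0$. Therefore $G_t=\Pi(\mu_t,\nu_t)$ and
$G\subset T\times\mathcal{P}(X\times Y)$.

The function $J$ is Borel on $T\times\mathcal{P}(X\times Y)$. This is (B) if $h$ is
the indicator of a measurable rectangle, and the general case follows by the
monotone class theorem and monotone convergence. By (C) the function $J(t,\cdot)$
is lower semicontinuous on the nonempty compact set~$G_t$, so it attains its
minimum~$K(t)$. It also follows that for every Borel function
$c\colon T\to[0,+\infty]$ the set
$$
E(c)=\{(t,\sigma)\in G\colon J(t,\sigma)\le c(t)\}
$$
is Borel in $T\times Q$ and has closed sections.

For constant $c$ we have $\{K\le c\}=\pi(E(c))$, so $K$ is Borel by
Lemma~\ref{l-proj}. We can now take $c=K$. The sections of $E(K)$ are the nonempty
sets~$M_t$, and Lemma~\ref{l-sel} gives the required mappings.
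\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
As above, we may assume that $X$ and $Y$ are metrizable. Let $\{W_n\}$ be a
countable base of nonempty open sets in $X\times Y$. To a point
$\tau=(\mu,\nu,(b_n))$ of the metrizable Souslin space
$$
T'=\mathcal{P}(X)\times\mathcal{P}(Y)\times[0,+\infty]^\infty
$$
assign the marginals $\mu,\nu$ and the cost function
$g_\tau=\sup_n b_nI_{W_n}$, where $\infty\cdot 0=0$. This family is jointly Borel
and lower semicontinuous in $(x,y)$, so Theorem~\ref{t1} applies to it.

Put $b_n(t)=\inf_{W_n}h_t$. Since $h_t$ is continuous, the infimum can be taken
over a fixed countable dense subset of~$W_n$. Hence the mapping
$\tau(t)=(\mu_t,\nu_t,(b_n(t)))$ is $\mathcal{T}$-measurable. Also
$g_{\tau(t)}=h_t$. It remains to compose the transportation cost and the
selections on $T'$ with $t\mapsto\tau(t)$.
\end{proof}

\begin{remark}
\rm
(i) Lemma~\ref{l-proj} is itself a special case of Theorem~\ref{t1}, so every
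proof of the theorem yields it. To see this we use the couplings by translations
from \cite[Theorem~2.1]{Ton}. Embed $Q$ into the compact group
$X=Y=(\mathbb{R}/\mathbb{Z})^\infty$, let both marginals be the Haar
measure~$\lambda$, and put
$$
h(t,x,y)=1-I_E(t,y-x).
$$
Each $h_t$ is lower semicontinuous. If $E_t=\emptyset$, then $h_t\equiv1$.
If $q\in E_t$, then the image of $\lambda$ under $x\mapsto(x,x+q)$ is a plan of
zero cost. Thus $K=1-I_{\pi(E)}$.

(ii) The same example shows that the assumption on $T$ in Theorem~\ref{t1} cannot
be dropped. Let $T$ be the union of two co-analytic sets of trees on~$\mathbb{N}$:
the trees without infinite branches and the trees with exactly one. These sets
cannot be separated by a Borel set (see the introduction of~\cite{CD}).
Embed $\mathbb{N}^\infty$ into $Q=[0,1]$ as the irrationals and let $E_t$ be the
set of infinite branches of~$t$. Then $E$ is Borel in $T\times Q$ and its sections
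have at most one point, but $K=1-I_{\pi(E)}$ is not Borel on~$T$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{B07}
V.I. Bogachev, Measure Theory, vols.~1,~2, Springer, Berlin, 2007.

\bibitem{B22}
V.I. Bogachev, Kantorovich problem of optimal transportation of measures:
new directions of research, Russian Math. Surveys 77 (5) (2022), 769--817.

\bibitem{BDM}
V.I. Bogachev, A.N. Doledenok, I.I. Malofeev,
The Kantorovich problem with a parameter and density constraints,
Mat. Zametki 110 (6) (2021), 922--926.

\bibitem{BM}
V.I. Bogachev, I.I. Malofeev,
Kantorovich problems and conditional measures depending on a parameter,
arXiv:1904.03642 (2019).

\bibitem{BM22}
V.I. Bogachev, I.I. Malofeev, Nonlinear Kantorovich problems with a parameter,
Bull. Irkutsk State Univ. Ser. Math. 41 (2022), 96--106.

\bibitem{BP}
L.D. Brown, R. Purves, Measurable selections of extrema,
Ann. Statist. 1 (5) (1973), 902--912.

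\bibitem{CD}
R. Camerlo, U.B. Darji, Construction of Borel inseparable coanalytic sets,
Real Anal. Exchange 28 (1) (2002/03), 163--180.

\bibitem{Kech}
A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

\bibitem{Ton}
D. Toneian, Measurable universality and selection in optimal transport,
arXiv:2611.37551 (2026).

\bibitem{V}
C. Villani, Optimal Transport, Old and New, Springer, New York, 2009.

\bibitem{Zaev}
D. Zaev, Decomposition of the Kantorovich problem and Wasserstein distances
on simplexes, arXiv:1505.03721 (2015).

\bibitem{Zhang}
X. Zhang, Stochastic Monge--Kantorovich problem and its duality,
Stochastics 85 (1) (2013), 71--84.

\end{thebibliography}
\end{document}
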